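# GAUSSIAN MULTIPLIER BOOTSTRAP WITHOUT AN INVARIANCE PRINCIPLE: KERNEL BANDS UNDER SIGN-SYMMETRIC ERRORS

Claude

*Autonomous unpublished manuscript*

Karmakar and Wu (2017) justify a Gaussian multiplier bootstrap for the trend of a non-stationary series by a strong invariance principle, which ties the bandwidth to the number of finite moments. We ask what the bootstrap does when no such principle holds. Suppose the errors are scalar, non-zero and invariant in law under sign changes, and the kernel is continuous, log-concave and compactly supported. We show that the studentized bootstrap test has size at most $(1+o(1))\alpha$ as the bandwidth tends to zero, uniformly over all joint laws of the error magnitudes. Behind this is an extension of the asymptotic Gaussian bound on Rademacher tails, from a single sum to suprema over totally positive curves that are not too short. For vector errors the analogous statement is false: the coverage of rectangular bands can fall below the nominal level in dimension two, and arbitrarily close to zero in large fixed dimension. We give an explicit finite-sample bound that can be used in that case.

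**Key Words and Phrases:** Multiplier bootstrap, Non-stationary time series, Rademacher process, Self-normalization, Simultaneous confidence band, Total positivity

**1. Introduction.** Simultaneous inference for the trend $\mu$ in

$$y_i=\mu(i/n)+e_i,\qquad 1\le i\le n, \tag{1.1}$$

usually begins by coupling the partial sums of the errors with a Gaussian process. Wu and Zhao (2007, [21]) took this route for stationary errors. Karmakar and Wu (2017, [13]) allowed non-stationarity, using the approximation later published in [14], and proposed to simulate the Gaussian process with multipliers. Feasible approximations were developed further by Mies and Steland (2023, [16]) and Bonnerjee, Karmakar and Wu (2024, [3]). With $p$ finite moments and bandwidth $b$, this approach needs at least $nb\gg n^{2/p}$. For a Hölder-$\beta$ trend, undersmoothing then forces $p>2+1/\beta$. Chernozhukov, Chetverikov and Kato (2014, [5]) approximate the supremum directly, but they too assume that a Gaussian approximation holds.

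A confidence band needs less than an approximation. It is enough that the bootstrap quantile is not too small. This suggests our question: *does the Gaussian multiplier bootstrap keep its level when the statistic is far from Gaussian?* We study it for errors with independent fair signs and unrestricted magnitudes. Given the magnitudes, the studentized kernel statistic is the supremum of a Rademacher process, and its bootstrap version is the supremum of the Gaussian process with the same covariance.

For a single sum the comparison has a long history, beginning with Efron (1969, [9]) and Eaton (1970, [8]). Let $w$ be a unit vector, $\varepsilon$ a vector of independent signs and $\Psi$ the standard normal tail. Pinelis (1994, [19]) proved that

$$P(\langle w,\varepsilon\rangle\ge u)\le \frac{2e^3}{9}\,\Psi(u),\qquad u\in\mathbb R. \tag{1.2}$$

Bentkus and Dzindzalieva (2015, [2]) found the best constant, and Pinelis (2012, [20]) showed that the constant can be taken as $1+o(1)$ when $u\to\infty$. Applied to a supremum through a union bound, these results ignore the correlation that the bootstrap is meant to capture. The same is true of the self-normalized moderate deviations of Jing, Shao and Wang (2003, [11]). The general comparison of Rademacher and Gaussian suprema (Ledoux and Talagrand, 1991, [15], Section 4.2) multiplies the process by a constant, which is too crude for critical values. We know of no earlier comparison for kernel suprema with arbitrary weights that preserves both the threshold and the probability.

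1.1. *Results and applications.* We obtain such a comparison for processes indexed by a totally positive curve of unit vectors. The Rademacher tail is always at most an absolute constant times the Gaussian tail. The constant becomes $1+o(1)$ at high thresholds $u$, provided the diameter of the curve is large compared with $1/u$.

Continuous log-concave kernels produce such curves for all non-zero magnitudes. For compactly supported kernels of this kind and scalar sign-symmetric errors, the studentized bootstrap is therefore asymptotically valid with no condition on moments, on stationarity, or on dependence among the magnitudes. Sign multipliers are exact for a simple hypothesis under this symmetry (Davidson and Flachaire, 2008, [6]). Our result shows that Gaussian multipliers are safe as well. It also yields a band for an unknown trend, given a sufficiently accurate pilot estimate and negligible bias.

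The setting of [13] is multivariate, and there the answer changes. Bootstrapping the maximum over the coordinates can be anti-conservative, even for independent symmetric errors.

Sign symmetry excludes serial correlation, so our assumptions do not contain those of [13]. Our proof gives no rate for the $o(1)$ term.

1.2. *Organization of the article.* Section 2 states the comparison theorem. Sections 3 and 4 treat scalar and vector series respectively. The proofs are in Section 5.

1.3. *Notation.* The vectors $\varepsilon$ and $g$ have independent coordinates, uniform on $\{-1,1\}$ and standard normal respectively. We write $|w|$ for the Euclidean norm, $|w|_p$ for the $\ell^p$ norm, and $\|X\|=\sup_t|X(t)|$ for a process $X$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless the context indicates otherwise.

**2. Ordered curves and Gaussian domination.**

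2.1. *Assumptions and main result.* Call $\gamma:[0,1]\to\mathbb R^n$ an *ordered curve* if the following hold.

(2.A) $\gamma$ is continuous, has non-negative coordinates, and $|\gamma(t)|=1$ for all $t$.

(2.B) For $s\le t$ and $i\le j$, we have $\gamma_i(s)\gamma_j(t)\ge\gamma_j(s)\gamma_i(t)$.

Condition (2.B) is total positivity of order two; see Karlin (1968, [12]). Put

$$X(t)=\langle\gamma(t),\varepsilon\rangle,\qquad G(t)=\langle\gamma(t),g\rangle,\qquad \operatorname{diam}\gamma=\sup_{s,t}|\gamma(s)-\gamma(t)|.$$

**THEOREM 2.1.** *(i) There is an absolute constant $C$ such that, for every ordered curve and every $u\ge0$,*

$$P(\|X\|\ge u)\le C\,P(\|G\|\ge u).$$

*(ii) Consider any sequence of ordered curves, in arbitrary dimensions, and thresholds $u,v$ such that $u\to\infty$, $u\operatorname{diam}\gamma\to\infty$ and $v\ge u-o(1/u)$. Then*

$$\limsup\frac{P(\|X\|\ge v)}{P(\|G\|\ge u)}\le1. \tag{2.1}$$

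**COMMENT 2.2.** The condition on the diameter cannot be dropped. Take $\gamma(t)$ proportional to $(1,\dots,1,t\sqrt{n-1}/(2u))$, and let $n\to\infty$ and then $u\to\infty$. Conditioning on the last multiplier $\xi$ shows that each tail is asymptotic to

$$2\Psi(u)\,E\max_{0\le s\le1/2}e^{s\xi-s^2/2}.$$

The expectation is $(1+e^{3/8})/2=1.227\ldots$ for a sign and $1+(8\pi)^{-1/2}=1.199\ldots$ for a normal variable. Thus signs can beat Gaussian multipliers locally, at arbitrarily high thresholds.

2.2. *Key ideas of the proof.* We place points on the curve at distance of order $1/u$ and split the tail according to the first point of exceedance. At a point where the weights are concentrated, an exceedance is much less likely for signs. At a point where both the weights and their increments are spread out, a local limit theorem shows that signs have no advantage. The remaining points can behave as in Comment 2.2. Total positivity makes every coordinate nearly monotone on short arcs, and this forces such points to be rare.

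The discretization and the bound on pairs of exceedances follow Pickands (1969, [18]). The local limit argument uses the Fourier method in Breiman (1968, [4], Chapter 10).

**3. Application: Inference on a trend without moment conditions.** Let the errors in (1.1) be scalar. Their law may depend on $n$.

(3.A) Almost surely $e_i\ne0$ for all $i$, and $(s_1e_1,\dots,s_ne_n)$ has the same law for every $s\in\{-1,1\}^n$.

(3.B) The kernel $K$ is continuous on $\mathbb R$, positive and log-concave on $(-1,1)$, and zero elsewhere.

Condition (3.A) holds if $e_i=\sigma_iz_i$, where the $z_i$ are independent, symmetric and non-zero, and $\sigma_i>0$ is any function of $i$ and $|z_{i-1}|,|z_{i-2}|,\dots$. This covers time-varying and explosive GARCH models with symmetric innovations. Condition (3.B) covers the Epanechnikov, triangular, biweight and tricube kernels.

3.1. *The bootstrap test.* For $1/n<b\le1$ let $K_i(t)=K((i/n-t)/b)$, and define

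$$T_n=\sup_{0\le t\le1}\frac{|\sum_iK_i(t)e_i|}{\{\sum_iK_i(t)^2e_i^2\}^{1/2}},\qquad T_n^*=\sup_{0\le t\le1}\frac{|\sum_iK_i(t)e_ig_i|}{\{\sum_iK_i(t)^2e_i^2\}^{1/2}},$$

with $g$ independent of the data. This is the studentized form of the bootstrap in [13], with blocks of length one and no lagged products. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $T_n^*$ given the errors. Under a hypothesis $\mu=\mu_0$, both $T_n$ and $q_\alpha$ are computable.

**THEOREM 3.1.** *There is a bounded function $\omega$, with $\omega(b)\to0$ as $b\to0$, such that under (3.A) and (3.B)*

$$P(T_n\ge q_\alpha)\le\{1+\omega(b)\}\,\alpha$$

*for all $n$, all $1/n<b\le1$ and all $0<\alpha<1$. The function $\omega$ does not depend on $n$, $\alpha$, $K$ or the law of the errors.*

3.2. *A band for an unknown trend.* Let $\tilde\mu$ be any pilot estimate. Compute $\hat q_\alpha$ as above from the residuals $\hat e_i=y_i-\tilde\mu(i/n)$. Put

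$$\Delta_n=\max_i|\hat e_i-e_i|,\qquad s_n^2=\inf_t\frac{\sum_iK_i(t)^2e_i^2}{\sum_iK_i(t)^2}.$$

**THEOREM 3.2.** *Assume (3.A) and (3.B), and let $\mu$ be Hölder-$\beta$ continuous for some $0<\beta\le1$. Suppose that $b\to0$, $nb>1$ and*

$$\Delta_n\log n+b^\beta\sqrt{nb\log n}=o_P(s_n). \tag{3.1}$$

*Then, for fixed $0<\alpha<1$, the band*

$$\frac{\sum_iK_i(t)y_i\ \pm\ \hat q_\alpha\{\sum_iK_i(t)^2\hat e_i^2\}^{1/2}}{\sum_iK_i(t)}$$

*contains $\mu(t)$ for all $t\in[0,1]$ with probability at least $1-\alpha-o(1)$.*

**COMMENT 3.3.** Suppose the errors are independent, with symmetric densities that are uniformly bounded above, and uniformly bounded away from zero on $[-1,1]$. Cauchy errors with arbitrary scales in $[1,2]$ are an example. Let $\tilde\mu$ be the running median with bandwidth $b$, and let

$$nb/(\log n)^3\to\infty,\qquad nb^{1+2\beta}\log n\to0.$$

Hoeffding's inequality and a union bound give $\Delta_n=O_P(b^\beta+\sqrt{\log n/(nb)})$ and $1/s_n=O_P(1)$, so (3.1) holds. Every $\beta>0$ is thus allowed without a finite mean. The guarantee concerns coverage only, and the band is wide near very large observations.

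**COMMENT 3.4.** Theorem 3.1 fails without studentization. Let four adjacent central errors have magnitude $1$ and the others magnitude $n^{-2}$, with $nb\to\infty$. In the limit, the unstudentized 5% test rejects when $|\varepsilon_1+\dots+\varepsilon_4|\ge3.92$, which has probability $1/8$.

It also fails without symmetry. Take i.i.d. centered two-valued errors with $P(e_i=-1)=1-\zeta$, and let $nb=A\log n$. If $\zeta$ is small in terms of $A$, then with probability tending to one some window contains only the value $-1$. In that case $T_n\ge c_K\sqrt{A\log n}$. By (5.12) below, the size tends to one when $A$ is large.

**4. Application: Multiple time series.** Now let $e_i=\varepsilon_iv_i$ with non-random $v_i\in\mathbb R^d$. A general sign-symmetric vector series has this form after conditioning. A rectangular band is based on the maximum $T_{n,d}$ of the $d$ coordinatewise statistics $T_n$. Let $q_{\alpha,d}$ be its bootstrap quantile. The same $g_i$ multiplies all coordinates of $e_i$, so the cross-covariances are reproduced exactly.

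**THEOREM 4.1.** *Let $K$ satisfy (3.B), let $d\ge2$, and put $k=\lfloor\log_2d\rfloor$. There are bandwidths $b_n\to0$ with $nb_n\to\infty$, vectors $v_{i,n}\in\mathbb R^d$ with non-zero coordinates, and a number $\theta\ge e^{k/200}$ such that, for every $0<\alpha<1$,*

$$P(T_{n,d}<q_{\alpha,d})\to(1-\alpha)^\theta<1-\alpha.$$

Using Theorem 3.1 at level $\alpha/d$ in each coordinate restores validity. For ellipsoidal regions, which are the ones used in [13], we have a finite-sample bound that needs no ordering. Let $f_d$ be the density of $\chi_d$, the length of a standard normal vector in $\mathbb R^d$.

**THEOREM 4.2.** *Let $\Pi_t$, $0\le t\le1$, be an absolutely continuous curve of orthogonal projections of rank $d$ in $\mathbb R^n$, with length $L=\int_0^1\|\Pi_t'\|_{\rm op}\,dt$. If $u\ge\sqrt{d+2}$, then*

$$P\Big(\sup_t|\Pi_t\varepsilon|\ge u\Big)\le\frac{2e^3}{9}\,\frac{u f_d(u)}{u^2-d+1}\Big(1+\frac{4\sqrt e}{9}\,uL\Big). \tag{4.1}$$

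**COMMENT 4.3.** Let $K$ be any Lipschitz kernel for which $V(t)=\sum_iK_i(t)^2e_ie_i^T$ is invertible on $[0,1]$. Let $\Pi_t$ project onto the column space of the matrix with rows $K_i(t)v_i^T$. Then

$$|\Pi_t\varepsilon|=\Big|V(t)^{-1/2}\sum_iK_i(t)e_i\Big|,$$

and $L$ is unchanged if the $v_i$ are replaced by the $e_i$. For $u^2\ge2d$, the bound (4.1) has, up to an absolute factor, the form of the Gaussian tube bounds of Hotelling (1939, [10]), Naiman (1986, [17]) and Davies (1987, [7]). The case of a single projection is due to Pinelis [19]. We do not claim an analogue of Theorem 3.1 for this statistic.

**5. Proofs.** We repeatedly use the following standard facts, the last two as $u\to\infty$ with $z$ bounded:

$$\Psi(y)\le\Psi(x)e^{-(y^2-x^2)/2}\ \ (0\le x\le y),\qquad \Psi(u)\sim\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u},\qquad\Psi(u+z/u)\sim e^{-z}\Psi(u).$$

5.1. *Geometry and discretization.* Let $\gamma$ be an ordered curve and $\rho(s,t)=\langle\gamma(s),\gamma(t)\rangle\in[0,1]$.

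**LEMMA 5.1.** *For $r\le s\le t$ and every $j$,*

$$\rho(r,t)\le\rho(r,s)\rho(s,t),\qquad \rho(s,t)^2\ge\sum_{i\ge j}\gamma_i(s)^2\sum_{i\le j}\gamma_i(t)^2. \tag{5.1}$$

PROOF. By the Cauchy–Binet formula, $\rho(r,s)\rho(s,t)-\rho(r,t)$ equals

$$\sum_{i<l}\{\gamma_i(r)\gamma_l(s)-\gamma_l(r)\gamma_i(s)\}\{\gamma_i(s)\gamma_l(t)-\gamma_l(s)\gamma_i(t)\}\ge0.$$

For the second claim, multiply $\gamma_i(s)\gamma_l(t)\ge\gamma_l(s)\gamma_i(t)$ by $\gamma_l(s)\gamma_i(t)$ and sum over $i\le j\le l$. □

In particular, the diameter of an arc is the distance between its endpoints. For $0<h\le1$ define the *$h$-net* $0=t_1<\dots<t_N$ by letting $t_{k+1}$ be the first time after $t_k$ at which the distance from $\gamma(t_k)$ equals $h$. The net is finite by uniform continuity. It cuts the curve into $N$ arcs of diameter at most $h$, and (5.1) gives

$$\rho(t_k,t_l)\le e^{-|k-l|h^2/2}. \tag{5.2}$$

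Consequently

$$\frac{\operatorname{diam}\gamma}{h}\le N\le\frac{Cn}{h^2},\qquad\text{and}\qquad N\le1+\frac{2r^2}{h^2}\ \text{ if }\operatorname{diam}\gamma\le r\le1. \tag{5.3}$$

The first bound is the triangle inequality. The second holds because the Gram matrix of the net has trace $N$, rank at most $n$, and norm at most $C/h^2$. The third follows from $1-r^2/2\le\rho(t_1,t_N)$.

**LEMMA 5.2.** *Let $u\ge3$ and $0<\delta,\tau\le1$. Let $J$ be a closed interval with left endpoint $s$ on which $\gamma$ has diameter at most $\delta/u$. Then*

$$P\Big(\sup_JX\ge u-\tau/u,\ X(s)<u-2\tau/u\Big)\le C(\delta/\tau)^4\Psi(u).$$

PROOF. Let $\mathcal N_0=\{s\}$, and for $j\ge1$ let $\mathcal N_j$ be the $2^{-j}\delta/u$-net of $J$. By (5.3) it has at most $3\cdot4^j$ points. Put

$$z_j=\frac{\tau}{2j^2},\qquad x_j=u-\frac{2\tau}{u}+\frac1u\sum_{i=1}^jz_i.$$

Since $\sum z_i<\tau$, on the event in question there is a first $j\ge1$ with $X(t)\ge x_j$ for some $t\in\mathcal N_j$.

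To each $t\in\mathcal N_j$ assign a point $t'\in\mathcal N_{j-1}$ with $|\gamma(t)-\gamma(t')|\le r/u$, where $r=2^{1-j}\delta\le1$. Let

$$w=\gamma(t)+\{\gamma(t)-\gamma(t')\}/r.$$

Then $|w|^2=1+(r^{-1}+r^{-2})|\gamma(t)-\gamma(t')|^2\le1+2/u^2$. If $X(t)\ge x_j$ and $X(t')<x_{j-1}$, it follows that

$$\frac{\langle w,\varepsilon\rangle}{|w|}\ge\Big(x_j+\frac{z_j}{ru}\Big)(1-u^{-2})\ge u-\frac3u+\frac{z_j}{2ru}.$$

By (1.2), this has probability at most $C\Psi(u)e^{-z_j/(4r)}\le C\Psi(u)(r/z_j)^4$. Sum over $t$ and $j$, using $\sum_j j^84^{-j}<\infty$. □

Until the end of Subsection 5.3, fix $0<\delta,\tau\le1$ and use the net with $h=\delta/u$. Write $X_k=X(t_k)$ and $G_k=G(t_k)$. With $\rho=\rho(t_k,t_l)$, considering $\pm G_k\pm G_l$ and using (5.2) gives

$$P(|G_k|\ge u,|G_l|\ge u)\le4\Psi\Big(u\sqrt{\tfrac2{1+\rho}}\Big)\le4\Psi(u)\big(e^{-|k-l|\delta^2/16}+e^{-u^2/8}\big). \tag{5.4}$$

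Divide $\{1,\dots,N\}$ into alternating long and short blocks, of lengths $\lceil u^4\rceil$ and $\lceil u^3\rceil$. The first block is long, and the last may be incomplete. Put

$$x=u-2\tau/u-2u^{-2},\qquad y=u+2u^{-2}.$$

For each long block $B$, let $p_B=P(\max_B|X_k|\ge x)$ and $p_B'=P(\max_B|G_k|\ge y)$.

**LEMMA 5.3.** *As $u\to\infty$, uniformly over ordered curves,*

$$P\big(\max_k|X_k|\ge u-2\tau/u\big)\le1-\prod_B(1-p_B)+o(N\Psi(u)), \tag{5.5}$$

$$P(\|G\|\ge u)\ge1-\prod_B(1-p_B')-4Ne^{-u^4/4}, \tag{5.6}$$

$$P(\|G\|\ge u)\ge(1-o(1))\big\{1-e^{-c\delta^2N\Psi(u)}\big\}. \tag{5.7}$$

PROOF. Truncate $\gamma(t_k)$ to those coordinates $j$ for which both $\sum_{i\le j}\gamma_i(t_k)^2$ and $\sum_{i\ge j}\gamma_i(t_k)^2$ are at least $u^{-8}$. The discarded part has squared norm at most $2u^{-8}$. By the sub-Gaussian tail bound, truncation changes $X_k$ by more than $u^{-2}$ with probability at most $2e^{-u^4/4}$, and likewise for $G_k$.

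If two truncated vectors share a coordinate, then $\rho(t_k,t_l)\ge u^{-8}$ by (5.1). For indices in different long blocks, (5.2) gives $\rho(t_k,t_l)\le e^{-u\delta^2/2}<u^{-8}$ when $u$ is large. Hence the long blocks are independent after truncation. The function $1-\prod(1-p_B)$ is increasing and 1-Lipschitz in each argument, so (5.6) follows. So does (5.5), because by (1.2) the short blocks contribute at most $CN\Psi(u)/u$.

Within a long block, keep every $\lceil64/\delta^2\rceil$-th index, starting with the first. Bonferroni's inequality and (5.4) give $p_B'\ge c\delta^2|B|\Psi(u)$ for large $u$. The long blocks contain at least half of the indices, so (5.6) implies (5.7) when $N\le u/\Psi(u)$. For larger $N$, the same argument applied to the first $\lfloor u/\Psi(u)\rfloor$ points shows that $P(\|G\|\ge u)\to1$. □

5.2. *Comparison at one point of the net.* For a vector $a$, define

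$$H(a)=\sum_j\big(a_j^2/2-\log\cosh a_j\big).$$

Each summand is at least $c\min(a_j^4,a_j^2)$. Thus $H\ge0$, and a bound on $H(a)$ implies a bound on $|a|_4$.

**LEMMA 5.4.** *If $|a|=u\ge3$, then $P(\langle a,\varepsilon\rangle\ge u^2-3)\le C\Psi(u)e^{-H(a)/2}$.*

PROOF. If some $a_j^2>u^2/3$, then $H(a)\ge cu^2$, and the Chernoff bound $e^{3-u^2/2-H(a)}$ suffices. Otherwise write $a=a'+a''$, where the two parts have disjoint supports, each has squared norm at least $u^2/3$, and $H(a')\ge H(a)/2$. For $\sigma\ge1$ and real $z$,

$$\Psi(z)\le C\sigma^{-1}e^{\sigma^2/2-\sigma z},$$

as one checks separately for $z<0$, $0\le z\le\sigma/2$ and $z>\sigma/2$. Apply (1.2) to $\langle a'',\varepsilon\rangle$ given $\langle a',\varepsilon\rangle$, and use this inequality with $\sigma=|a''|$. The probability is at most

$$Cu^{-1}e^{\sigma^2/2-u^2}Ee^{\langle a',\varepsilon\rangle}=Cu^{-1}e^{-u^2/2-H(a')}.\qquad\square$$

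**LEMMA 5.5.** *Fix $m\ge1$. Consider a sequence of vectors $a,w^1,\dots,w^m$ with $|a|=|a+w^i|=u\to\infty$, $H(a)=O(1)$, $|w^i|=O(1)$ and $|w^i|_\infty\to0$. For $\xi=\varepsilon$ or $g$, put*

$$\pi_\xi(z)=P\Big(|\langle a,\xi\rangle|\ge uz,\ \max_{i\le m}|\langle a+w^i,\xi\rangle|<uz\Big).$$

*Then $\pi_\varepsilon(x)\le e^{2\tau}\pi_g(y)+o(\Psi(u))$.*

PROOF. Passing to a subsequence, assume that the Gram matrix of the $w^i$ converges to $\Gamma$. Let $W$ be Gaussian with covariance $\Gamma$ and means $-\Gamma_{ii}/2$, and put

$$\kappa=\int_0^\infty e^{-s}P\big(s+\max_iW_i<0\big)\,ds.$$

Note that $\langle a,w^i\rangle=-|w^i|^2/2$. Given that it is non-negative, $\langle a,g\rangle-uy$ converges in law to a standard exponential variable. Regressing the $\langle w^i,g\rangle$ on it gives $\pi_g(y)=2\Psi(u)(\kappa+o(1))$.

For signs, let $S=\langle a,\varepsilon\rangle-ux$ and $D_i=\langle w^i,\varepsilon\rangle$. Let $Q$ be the law under which the $\varepsilon_j$ are independent signs with means $\tanh a_j$. By symmetry and a change of measure,

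$$\pi_\varepsilon(x)\le2e^{u^2/2-ux-H(a)}\,E_Q\big[e^{-S};\ S\ge0,\ S+\max_iD_i<0\big]. \tag{5.8}$$

We have $|a|_4=O(1)$ and $|w^i|_4\to0$. Using $|z-\tanh z|\le|z|^3$, $|\tanh z|\le|z|$ and Hölder's inequality, we obtain

$$E_QS=O(1),\qquad \operatorname{Var}_QS=u^2+O(1),\qquad\operatorname{Cov}_Q(S,D_i)=O(1),$$

$$E_QD_i\to-\Gamma_{ii}/2,\qquad\operatorname{Cov}_QD\to\Gamma.$$

By Lindeberg's theorem, $(S/u,D)$ converges under $Q$ to $(Z,W)$, where $Z$ is standard normal and independent of $W$.

We next make this convergence local in $S$. Fix $\Lambda\ge1$ and $\vartheta\in\mathbb R^m$, and for $|\lambda|\le\Lambda$ put $c_j=\lambda a_j+\sum_i\vartheta_iw^i_j$. The coordinates with $|a_j|\le1/(2\Lambda)$ carry $u^2-O(1)$ of $|a|^2$. On them $|c_j|\le1$ eventually, and $c_j^2\ge\lambda^2a_j^2/2-(\sum_i\vartheta_iw_j^i)^2$. Therefore, uniformly in $|\lambda|\le\Lambda$,

$$\big|E_Qe^{\mathrm i\lambda S+\mathrm i\langle\vartheta,D\rangle}\big|^2=\prod_j\Big(1-\frac{\sin^2c_j}{\cosh^2a_j}\Big)=O\big(e^{-c\lambda^2u^2}\big). \tag{5.9}$$

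Let

$$\varphi(s)=\frac{\sin^2s}{s^2}+\frac{\cos^2s}{(s-\pi/2)^2}\ge\frac{c}{1+s^2}.$$

Then $\varphi(s)=\int\hat\varphi(\lambda)e^{\mathrm i\lambda s}d\lambda$, with $\hat\varphi$ continuous and supported in $[-2,2]$. Let $\nu$ be the $Q$-law of $(S,D)$ weighted by $\sqrt{2\pi}\,u\,\varphi(S)$. Its Fourier transform at $(\lambda_0,\vartheta)$ is

$$\sqrt{2\pi}\int\hat\varphi(z/u-\lambda_0)\,E_Qe^{\mathrm izS/u+\mathrm i\langle\vartheta,D\rangle}\,dz.$$

By (5.9) and dominated convergence, this tends to $2\pi\hat\varphi(-\lambda_0)Ee^{\mathrm i\langle\vartheta,W\rangle}$. Hence $\nu$ converges weakly to the product of $\varphi(s)\,ds$ and the law of $W$.

The function $e^{-s}/\varphi(s)$ is bounded on $s\ge0$, and the boundary of the event in (5.8) is null for the limit measure. So the expectation in (5.8) equals $(\kappa+o(1))/(\sqrt{2\pi}\,u)$. Since $ux=u^2-2\tau+o(1)$ and $H\ge0$, the lemma follows. □

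Write $a^k=u\gamma(t_k)$. Given $A$, $m$ and $\eta>0$, call an index $k>m$ *irregular* if $H(a^k)\le A$ and $|a^{k-i}-a^k|_\infty>\eta$ for some $1\le i\le m$.

**LEMMA 5.6.** *If $u\to\infty$ and $N\to\infty$, the number of irregular indices is $o(N)$.*

PROOF. Consecutive $a^k$ are at distance $\delta$. Hence there is $A'=A'(A,m)$ such that $|a^{k-i}|_4\le A'$ for $0\le i\le m$ whenever $k$ is irregular. Call the step from $l$ to $l+1$ *large* if

$$|a^{l+1}-a^l|_\infty>\eta/m\qquad\text{and}\qquad|a^l|_4,\ |a^{l+1}|_4\le A'.$$

Every irregular index has a large step among the $m$ steps before it, so it suffices to count large steps.

Fix $M$ and consider a run of at most $M$ consecutive steps that contains a large one. Let $l_0<l_1$ be the first and last endpoints of its large steps. Let $j_0$ be a median of the probability vector $(\gamma_j(t_{l_0})^2)_j$. For large $u$ and $l_0\le l\le l_1$, the restrictions of $\gamma(t_l)$ to $\{j\le j_0\}$ and to $\{j\ge j_0\}$ both have norm at least $2^{-1/2}-Mh\ge1/2$. We claim that, for $l_0\le l<l_1$,

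$$a_j^{l+1}\ge(1-2h)a_j^l\quad(j\ge j_0),\qquad a_j^l\ge(1-2h)a_j^{l+1}\quad(j\le j_0). \tag{5.10}$$

If the first inequality fails at $j$, then $r=a_j^{l+1}/a_j^l<1-2h$. By (2.B), $\gamma_i(t_{l+1})\le r\gamma_i(t_l)$ for all $i\le j$. This gives $|\gamma(t_{l+1})-\gamma(t_l)|\ge(1-r)/2>h$, a contradiction. The second inequality follows by reversing both time and the order of the coordinates.

Put $b_j=\max(a_j^{l_0},a_j^{l_1})$. By (5.10), for large $u$, coordinate $j$ is at most $2b_j$ between $l_0$ and $l_1$. Its moves in one of the two directions therefore total at most $4Mhb_j$, and its total variation is at most $b_j+8Mhb_j\le2b_j$. So it moves by more than $\eta/m$ in at most $\lfloor2mb_j/\eta\rfloor\le(2mb_j/\eta)^4$ steps.

Summing over $j$, the run has at most $32(mA'/\eta)^4$ large steps. The total number is thus at most $32(mA'/\eta)^4(N/M+1)$, and $M$ is arbitrary. □

5.3. *Proof of Theorem 2.1.* (i) Take $\delta=\tau=1$. Lemma 5.2, applied to $X$ and $-X$, and (1.2) give

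$$P(\|X\|\ge u)\le\min\{1,CN\Psi(u)\}.$$

By (5.7), this is at most $CP(\|G\|\ge u)$ for $u$ above an absolute constant $u_0$. For $u\le u_0$, use $P(\|G\|\ge u)\ge\Psi(u_0)$.

(ii) Fix $0<\tau\le1$ and take $\delta=\tau^3$. It suffices to bound the upper limit in (2.1) by $1+C\tau$. Write $P_G=P(\|G\|\ge u)$, and let $\lambda=c\delta^2N\Psi(u)$ with $c$ as in (5.7). Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, the bound is immediate along any subsequence with $\lambda\ge1/\tau$. We may therefore assume $\lambda<1/\tau$, and then

$$N\Psi(u)\le C\tau^{-1}\delta^{-2}P_G. \tag{5.11}$$

Also $N\to\infty$, by (5.3) and the assumption on the diameter. We claim that

$$\sum_B(p_B-e^{2\tau}p_B')_+=o(N\Psi(u)).$$

Write $p_B=\sum_{k\in B}p_k$, where $p_k$ is the probability that $k$ is the first index of $B$ with $|X_k|\ge x$. Define $p_k'$ in the same way from $G$ and $y$. Given $\zeta>0$, make the following choices in turn, each valid for all large $u$.

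- By Lemma 5.4, choose $A$ so that $p_k\le\zeta\Psi(u)$ whenever $H(a^k)>A$.
- By (5.4), choose $m$ so that $p_k'\ge\pi_g(y)-\zeta\Psi(u)$ whenever $k$ is not among the first $m$ indices of its block. Here $\pi_\xi$ is formed with $a=a^k$ and $w^i=a^{k-i}-a^k$. For these $k$ we also have $p_k\le\pi_\varepsilon(x)$.
- By Lemma 5.5, choose $\eta$ so that $\pi_\varepsilon(x)\le e^{2\tau}\pi_g(y)+\zeta\Psi(u)$ whenever $H(a^k)\le A$ and $\max_i|w^i|_\infty\le\eta$.

Thus $p_k\le e^{2\tau}p_k'+C\zeta\Psi(u)$, except at irregular indices and at the first $m$ indices of each long block. By Lemma 5.6 there are $o(N)$ exceptions, and each has $p_k\le C\Psi(u)$. This proves the claim.

Since $\max_Bp_B'\to0$, the function $z\mapsto1-\prod_B(1-zp_B')$ is eventually concave on $[0,e^{2\tau}]$, and it vanishes at zero. The claim and (5.6) therefore give

$$1-\prod_B(1-p_B)\le e^{2\tau}P_G+o(N\Psi(u)).$$

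Eventually $v\ge u-\tau/u$. Combining Lemma 5.2, (5.5) and (5.11),

$$P(\|X\|\ge v)\le e^{2\tau}P_G+\{C(\delta/\tau)^4+o(1)\}N\Psi(u)\le\{e^{2\tau}+C\tau+o(1)\}P_G.\qquad\square$$

5.4. *Proofs for Section 3.*

PROOF of Theorem 3.1. Condition on the magnitudes, and let $\gamma(t)$ be the unit vector proportional to $(K_i(t)|e_i|)_i$. It is well defined and continuous because $nb>1$ and $e_i\ne0$.

For $s\le t$ and $i\le j$, the numbers $i/n-s$ and $j/n-t$ lie between $i/n-t$ and $j/n-s$, and the two pairs have the same sum. Log-concavity of $K$ therefore gives (2.B).

By (3.A), the conditional laws of $T_n$ and $T_n^*$ are those of $\|X\|$ and $\|G\|$. The latter law is continuous, so $P(\|G\|\ge q_\alpha)=\alpha$. Theorem 2.1(i) now bounds the conditional size by $C\alpha$.

Suppose that, along some sequence with $b\to0$, the conditional size exceeds $(1+\zeta)\alpha$ for a fixed $\zeta>0$. Then $\alpha\le1/(1+\zeta)$. Each curve contains at least $1/(2b)$ mutually orthogonal vectors, so $q_\alpha\to\infty$ and $\operatorname{diam}\gamma=\sqrt2$. This contradicts Theorem 2.1(ii). □

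PROOF of Theorem 3.2. By (5.3), the $1/n$-net of an ordered curve has at most $Cn^3$ points. Restricting to this net changes $\|G\|$ by at most $|g|/n$. A union bound gives, for fixed $\alpha$ and large $n$,

$$q_\alpha\le C\sqrt{\log n}. \tag{5.12}$$

Let $r=\Delta_n/s_n=o_P(1/\log n)$. The vectors $w(t)=(K_i(t)|e_i|)_i$ and $\hat w(t)=(K_i(t)|\hat e_i|)_i$ satisfy $|\hat w-w|\le r|w|$. When $r<1$, their normalizations $\gamma$ and $\hat\gamma$ are ordered curves at uniform distance at most $2r$. Using the union of their $1/n$-nets, we get

$$\sup_t|\langle\gamma(t)-\hat\gamma(t),g\rangle|\le Cr\sqrt{\log n}+Cn^{-1/2}$$

with conditional probability $1-o(1)$, uniformly in the data. Hence, for any fixed $\alpha'\in(\alpha,1)$,

$$\hat q_\alpha\ge q_{\alpha'}-o_P\big((\log n)^{-1/2}\big).$$

At most $3nb$ of the $K_i(t)$ are non-zero. By the Cauchy–Schwarz inequality and (3.1), uniformly in $t$,

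$$\frac{|\sum_iK_i(t)\{\mu(i/n)-\mu(t)\}|}{|w(t)|}=O\big(b^\beta\sqrt{nb}/s_n\big)=o_P\big((\log n)^{-1/2}\big).$$

If the band fails to cover, then $T_n\ge(1-r)\hat q_\alpha-o_P((\log n)^{-1/2})$. By (5.12), there are non-random $\zeta_n\to0$ such that, outside an event of probability $o(1)$, this implies $T_n\ge q_{\alpha'}-\zeta_n/q_{\alpha'}$. By Theorem 2.1(ii), the last event has conditional probability at most $\alpha'+o(1)$, uniformly in the magnitudes. Let $\alpha'\downarrow\alpha$. □

5.5. *Proofs for Section 4.*

PROOF of Theorem 4.1. Repeating coordinates if necessary, we may take $d=2^k$ and index the coordinates by $r\in\{-1,1\}^k$. Let $b=1/N$ and $u=\sqrt{2\log N}$ for an integer $N\ge2$, and put $a=1/10$.

For each $0\le j\le N$, form a cluster of the $m+k$ design points nearest to $j/N$. Coordinate $r$ of $v_i$ is defined to be

- $m^{-1/2}$ at the first $m$ points of each cluster;
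- $ar_l/u$ at the $l$-th of the remaining $k$ points;
- $n^{-2}$ outside the clusters.

The bootstrap law is then non-random.

Keep $N$ fixed, and let $n\to\infty$ and then $m\to\infty$. As $t$ runs from $j/N$ to $(j+1)/N$, the limiting normalized kernel weights of clusters $j$ and $j+1$ trace a quarter circle, and the other clusters have weight zero. By uniform continuity of $K$ and the central limit theorem, $(1+ka^2/u^2)^{1/2}T_{n,d}$ converges in law to $\max_{0\le j<N}M_j$, where

$$M_j=\max_{0\le\phi\le\pi/2}\Big\{|Y_j\cos\phi+Y_{j+1}\sin\phi|+\frac{F_j(\phi)}u\Big\},\qquad F_j(\phi)=a\sum_{l=1}^k|\xi_{j,l}\cos\phi+\xi_{j+1,l}\sin\phi|.$$

Here the $Y_j$ are standard normal, the $\xi_{j,l}$ are signs, and all are independent. The absolute values in $F_j$ come from maximizing over $r$. The bootstrap statistic has the same limit with normal $\xi_{j,l}$.

Now let $N\to\infty$. Write $(Y_0,Y_1)=R(\cos\psi,\sin\psi)$, so that $P(R\ge s)=e^{-s^2/2}$ for $s\ge0$. Given $\psi$ and $\xi$, the event $M_0\ge u+z/u$ is, for large $u$, the event

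$$R\ge R_*:=\inf_\phi\frac{u+\{z-F_0(\phi)\}/u}{|\cos(\psi-\phi)|}.$$

If $\psi$ modulo $\pi$ equals $\phi_0\in(0,\pi/2)$, then $u(R_*-u)\to z-F_0(\phi_0)$. If it lies in $(\pi/2,\pi)$, then $u(R_*-u)\to\infty$. Moreover, $N$ times the conditional probability is at most $e^{\max F_0-z}$, which is integrable. Hence

$$NP(M_0\ge u+z/u)\to\lambda_\xi e^{-z},\qquad\lambda_\xi=\frac1\pi\int_0^{\pi/2}Ee^{F_0(\phi)}\,d\phi.$$

Given $R\ge s$, the quantity $s^2-Y_1^2$ tends to infinity in probability as $s\to\infty$. Thus $P(Y_1^2+Y_2^2\ge s^2\mid R\ge s)\to0$. The same domination then gives

$$NP\big(\min(M_0,M_1)\ge u+z/u\big)\to0.$$

For stationary one-dependent events $E_j$ with $NP(E_0)\to\lambda$ and $NP(E_0\cap E_1)\to0$, the probability that none of $N$ consecutive events occurs tends to $e^{-\lambda}$ ([1], Theorem 1). So $u(\max_jM_j-u)$ has the limiting distribution function $\exp(-\lambda_\xi e^{-z})$.

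Let $N_n$ and $m_n$ tend to infinity slowly enough that both normalized statistics have these limits and $nb_n\to\infty$. The coverage then tends to $(1-\alpha)^\theta$ with $\theta=\lambda_\varepsilon/\lambda_g$.

Finally, $E|\varepsilon_1\cos\phi+\varepsilon_2\sin\phi|=\max(\cos\phi,\sin\phi)$, whose average over $[0,\pi/2]$ is $2\sqrt2/\pi>0.9$. Gaussian concentration gives $Ee^{a|g_1|}\le e^{0.8a+a^2/2}$, since $E|g_1|<0.8$. By Jensen's inequality,

$$\theta\ge e^{k(0.1a-a^2/2)}=e^{k/200}.\qquad\square$$

PROOF of Theorem 4.2. We use the moment comparison of Pinelis [19]: for every matrix $A$ and every $z\ge0$,

$$E(|A\varepsilon|-z)_+^3\le E(|Ag|-z)_+^3. \tag{5.13}$$

Put $R(t)=|\Pi_t\varepsilon|$, $\kappa=u-(d-1)/u$ and $z=u-3/\kappa$. The assumption on $u$ gives $z\ge0$. Pathwise,

$$(u-z)^3\,\mathbf 1\{\sup_tR(t)\ge u\}\le(R(0)-z)_+^3+\int_0^13(R-z)_+^2(R')_+\,dt. \tag{5.14}$$

Fix $t$ with $\ell=\|\Pi'\|_{\rm op}>0$, and put $s=1/(u\ell)$ and $A=\Pi+s\Pi\Pi'$. Where $R>0$ we have $R'=\langle\Pi\varepsilon,\Pi\Pi'\varepsilon\rangle/R$, so $R+sR'\le|A\varepsilon|$. The arithmetic–geometric mean inequality gives

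$$3(R-z)_+^2(R')_+\le\frac4{9s}(|A\varepsilon|-z)_+^3. \tag{5.15}$$

Since $\Pi\Pi'\Pi=0$, the matrix $AA^T=\Pi+s^2\Pi(\Pi')^2\Pi$ has rank $d$ and norm at most $1+u^{-2}$. Hence $|Ag|$ is stochastically dominated by $(1+u^{-2})^{1/2}\chi_d$.

For $\sigma\ge1$ and $r>0$, use $r\le ue^{(r-u)/u}$ and $r^2/(2\sigma^2)\ge ur-\sigma^2u^2/2$. They show that the density of $\sigma\chi_d$ at $r$ is at most $f_d(u)e^{(\sigma^2-1)u^2/2-\kappa(r-u)}$. Integration yields

$$\frac{E(\sigma\chi_d-z)_+^3}{(u-z)^3}\le\frac{2e^3}9\,\frac{f_d(u)}\kappa\,e^{(\sigma^2-1)u^2/2}.$$

Take expectations in (5.14), and apply (5.15), (5.13) and this bound, with $\sigma^2=1$ for the first term and $\sigma^2=1+u^{-2}$ for the integral. The result is (4.1). □
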